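# The Exact Price of Penalized Least Squares in Sparse Discriminant Analysis under the Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Mai, Zou & Yuan (2011) proposed to select the features of the Bayes rule by penalized least squares, with the penalty left to the user. We determine how far any choice of penalty can improve their guarantee, and how far any method can. We consider two Gaussian classes with an unknown common covariance matrix, at most $s$ discriminative features among $p$, and irrepresentable constant at most a fixed $\kappa<1$. We assume $\log s=o(\log p)$ and $s(\log s)^2\log p=o(n)$. Given bounds on the smallest coefficient, the inverse covariance of the discriminative features and the class separation, we find the minimax sample size $n^*$ for exact selection, including its constant. We then show that the threshold for globally minimized penalized least squares is exactly $(1+\kappa)n^*$. No penalty symmetric in the coefficients does better, even if an oracle chooses it, and an explicit $\ell_0+\ell_1$ penalty attains this value. The threshold $n^*$ is attained with a penalty that depends on the covariance matrix, constructed from the entropic Kneser–Poulsen inequality. Neither procedure is claimed to run in polynomial time.

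**Keywords:** Discriminant analysis, Feature selection, Irrepresentable condition, Minimax threshold, Penalized least squares.

## 1 Introduction

Let $G\in\{1,2\}$ be a class label with fixed probabilities $\pi_1,\pi_2>0$, and let $x\mid(G=g)\sim N(\mu_g,\Sigma)$ in $\mathbb R^p$, with $\Sigma$ positive definite. Put $\delta=\mu_2-\mu_1$ and $q=\pi_1\pi_2$. The Bayes rule thresholds $x^T\beta$, where $\beta=\Sigma^{-1}\delta$. We wish to recover the discriminative set $A=\operatorname{supp}(\beta)$ from $n$ independent observations.

Mai, Zou & Yuan (2011) code the two labels as $y_i=-n/n_1$ and $y_i=n/n_2$, where $n_1,n_2$ are the class sizes. With $\tilde X$ the centered predictor matrix, they minimize

$$n^{-1}\|y-\tilde X\gamma\|^2+\mathcal P(\gamma)\tag{1}$$

for a sparsity penalty $\mathcal P$. Their theory uses the marginal covariance $C=\Sigma+q\delta\delta^T$ and the vector $\beta^*=C^{-1}\delta$. Suppose that $|A|\le s$, that variances and mean differences are bounded, and that

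$$\|C_{A^cA}C_{AA}^{-1}\|_\infty\le\kappa,\qquad \|C_{AA}^{-1}\|_\infty\le\varphi,\qquad \min_{a\in A}|\beta^*_a|\ge b,\tag{2}$$

where the matrix norm is the largest absolute row sum. For $\kappa<1$ they prove that the Lasso recovers $A$ if $s^2\log(ps)/n\to0$ and $b^2\gg s^2\log(ps)/n$. Features outside $A$ may be arbitrarily close to collinear.

Kolar & Liu (2015) improved these requirements to $n\gtrsim s\log p$ and $b^2\gtrsim\log p/n$ when the other parameters are bounded. They also proved a lower bound of the same order for the smallest coefficient. In linear regression, Wainwright (2009) obtained thresholds for the Lasso, and Fletcher, Rangan & Goyal (2009) proved a necessary condition with the constant $2\log p$ for independent features. Gao & Aragam (2025) showed that subset selection has the optimal order under dependence. They assume an eigenvalue condition on all pairs of candidate supports, which (2) does not imply.

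Penalized methods are known to be suboptimal in other settings. Ji & Jin (2012) showed this for the Lasso and subset selection with rare and weak signals and a sparse Gram matrix. Zhang, Wainwright & Jordan (2017) exhibited poorly predicting local minima for separable penalties. To our knowledge, the exact threshold under (2) was not known, either for the best penalty or for the best method.

We find both. Let $\omega=1+q\delta^T\Sigma^{-1}\delta$ and suppose $\omega\ge\omega_0$. The choice $\omega_0=1$ imposes no restriction. Define

$$n^*=\frac{2\varphi\log p}{q\,\omega_0(1-\kappa)\,b^2}.\tag{3}$$

Under the growth condition (A1) below, the minimax threshold is $n^*$. The threshold for global minimizers of (1), optimized over all symmetric penalties, is $(1+\kappa)n^*$. So the least squares recipe loses a factor that approaches two as $\kappa$ approaches one, and no new symmetric penalty can remove the loss.

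Section 2 defines the model class and gives the two extremal examples. Section 3 describes the procedures, and Section 4 states the theorems. Proofs are collected in the Appendix.

## 2 The discriminative set and its proxies

Fix $\kappa\in[0,1)$, $\varphi>0$ and $\omega_0\ge1$. Let $\Theta$ consist of all $(\mu_1,\mu_2,\Sigma)$ that satisfy (2), $1\le|A|\le s$ and $\omega\ge\omega_0$. The quantities $p,s,b$ vary with $n$, subject to two conditions.

**(A1)** $s\ge2$, $\ \log s=o(\log p)$ and $s(\log s)^2\log p=o(n)$.

**(A2)** $n/n^*\to\Lambda\in(0,\infty)$.

For $s\ge2$, condition (A1) follows from $s^2\log(ps)=o(n)$ whenever $p$ grows faster than every power of $n$. Together the conditions give $b^2\asymp\log p/n$ and $sb^2\to0$.

Write $\|v\|_H^2=v^THv$, and let $\operatorname{dist}_H$ be the corresponding distance. Let $\mathbb R^B$ denote the vectors supported in $B$. Put $W=C_{A^cA}C_{AA}^{-1}$ and $\omega_B=1+q\delta_B^T\Sigma_{BB}^{-1}\delta_B$, with $\omega_\emptyset=1$.

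**Proposition 1.** *For every model in $\Theta$ the following hold.*

1. *$W=\Sigma_{A^cA}\Sigma_{AA}^{-1}$, and $x_{A^c}-Wx_A$ is a nondegenerate Gaussian vector independent of $(G,x_A)$.*
2. *For $B\subseteq A$, $\ \operatorname{dist}^2_\Sigma(\beta,\mathbb R^B)\ge\omega\,\omega_B\,|A\setminus B|\,b^2/\varphi$.*

Thus every feature outside $A$ is a noisy proxy for a combination of features in $A$. Our two thresholds come from two arrangements of the proxies.

Fix a small $\eta>0$, and set
$$\sigma^2=1/\varphi,\qquad \omega_1=(1+\eta)\omega_0,\qquad h^2=(1+\eta)q\omega_1\sigma^2b^2.$$
Let $u=(1\{G=2\}-\pi_2)/\sqrt q$ be the standardized label, and let $z_0,z_1,\dots,z_p$ be standard normal variables, independent of each other and of $G$. Both examples use

$$x_1=\sigma\{(1-1/\omega_1)^{1/2}u+\omega_1^{-1/2}z_1\},\qquad c=\omega_1^{1/2}\{u-(1-1/\omega_1)^{1/2}x_1/\sigma\}.$$

The variable $c$ has mean zero and variance one. It is uncorrelated with $x_1$, and $\operatorname{Cov}(c,u)=\omega_1^{-1/2}$.

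**Example 1 (exchangeable proxies).** Choose $a\in\{2,\dots,p\}$. Let $R$ have unit diagonal and off-diagonal entries $\kappa$, and put
$$x_j=\sigma\{hcR_{ja}+\sqrt\kappa\,z_0+\sqrt{1-\kappa}\,z_j\},\qquad j\ge2.$$

**Example 2 (proxies around a hub).** Take $a=2$ and $\chi=1-(\log p/n)^{1/4}$, and put
$$x_2=\sigma(hc+z_2),\qquad x_j=\chi\{\kappa x_2+\sigma\sqrt{1-\kappa^2}\,z_j\},\qquad j\ge3.$$

Both are Gaussian models with a common within-class covariance. In both, each $x_j$ with $j\notin\{1,a\}$ is a multiple of $x_a$, with coefficient at most $\kappa$, plus noise independent of $(G,x_1,x_a)$. Also $\sqrt q\,\beta^*$ is the coefficient vector in the regression of $u$ on $x$, whose residual variance is $1/\omega$. Hence $A=\{1,a\}$, $\omega\ge\omega_1$, $\beta_1^*$ is a positive constant, and
$$C_{AA}=\sigma^2\operatorname{diag}(1,1+h^2),\qquad \beta_a^*=\frac{b\sqrt{1+\eta}}{1+h^2}.$$
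So both examples belong to $\Theta$ for large $n$. By (3),

$$nh^2=\{1+o(1)\}\,\frac{2(1+\eta)^2\Lambda\log p}{1-\kappa}.\tag{4}$$

In Example 1, the proxies share part of the noise that separates them from $x_a$. In Example 2 this noise is independent across proxies, so the best proxy overtakes $x_a$ more easily. A good procedure should compensate by favoring the hub. A symmetric penalty cannot do so.

## 3 Methodology

### 3.1 Choice of penalty

Call $\mathcal P:\mathbb R^p\to\mathbb R\cup\{\infty\}$ *symmetric* if it is not identically infinite and is unchanged by permutations and sign changes of the coordinates. This covers every penalty $\sum_jP_\lambda(|\gamma_j|)$, as well as sorted $\ell_1$ penalties and cardinality constraints. Our choice is

$$\mathcal P(\gamma)=2\lambda\|\gamma\|_1+\tau\|\gamma\|_0,\qquad \lambda=\frac{\kappa b}{(1+\kappa)\varphi},\qquad\tau=\sqrt{\tau_0\tau_1},\tag{5}$$

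where
$$\tau_0=\frac{2\log p}{nq\omega_0},\qquad\tau_1=\frac{(1-\kappa)b^2}{(1+\kappa)\varphi}.$$
To first order, $\tau_0$ bounds the gain from including a false feature, and $\tau_1$ is the least cost of omitting a true one. Note that $\tau_1/\tau_0\to\Lambda/(1+\kappa)$. Combined $\ell_0$ and $\ell_1$ penalties are due to Liu & Wu (2007). Fan & Lv (2014) studied such combinations under restricted eigenvalue conditions.

### 3.2 A tournament with a covariance-dependent penalty

The second procedure compares candidate sets in pairs, in the spirit of Birgé (2006). Fix $L>1$ and put $\rho=L^{-1/4}$. By (A1) we may choose $\epsilon=\epsilon_n$ with
$$(s\log p/n)^{1/2}=o(\epsilon),\qquad \epsilon\log s\to0.$$

Let $H$ be a positive semidefinite matrix indexed by a subset of $\{1,\dots,p\}$. We use three definitions.

- $H$ *approximates* a positive definite matrix $\Gamma$ if $\|v\|_\Gamma^2\le\|v\|_H^2\le(1+\epsilon)\|v\|_\Gamma^2$ whenever $\|v\|_0\le2s$.
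- A nonempty set $U$ with $|U|\le s$ is *eligible* if $H$ approximates some $\Gamma$ with $\|\Gamma_{U^cU}\Gamma_{UU}^{-1}\|_\infty\le\kappa$.
- A vector $\theta$ with support $U$ is *$(H,L)$-strong* if
$$\operatorname{dist}_H^2(\theta,\mathbb R^I)\ge\frac{2L\,|U\setminus I|\log p}{1-\kappa}\qquad\text{for all }I\subseteq U.$$

For each eligible $U$, take the cubic lattice of spacing $s^{-1/2}$ in an $H$-orthonormal basis of $\mathbb R^U$. Keep the points that have support $U$ and are $(H,L^{3/4})$-strong. Let $\mathcal N(H)$ consist of all these points together with $0$.

**Proposition 2.** *Assume (A1). There is a sequence $\alpha_n\to0$ such that, for all large $n$ and every $H$, some function $f_H:\mathcal N(H)\to\mathbb R$ satisfies*

$$E\sup_{\vartheta\in\mathcal N(H)}\Big\{\xi^TH^{1/2}(\vartheta-\theta)-\frac\rho2\|\vartheta-\theta\|_H^2-f_H(\vartheta)+f_H(\theta)\Big\}\le\frac{1+\alpha_n\|\theta\|_H^2}{\rho}\tag{6}$$

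*for every $\theta\in\mathcal N(H)$, where $\xi$ is a standard normal vector.*

The penalty $f_H$ comes from a least favorable prior. Define the score
$$S_H(V;Y)=\sup\big\{\vartheta^TY-\tfrac12\|\vartheta\|_H^2-f_H(\vartheta):\ \vartheta\in\mathcal N(H),\ \operatorname{supp}(\vartheta)=V\big\},$$
with $\sup\emptyset=-\infty$.

Let $g\in\{0,1\}^n$ indicate class 2. For $|T|\le s$, regress the columns of $X_{T^c}$ on $(1,X_T,g)$. Let $\hat d_T$ be the vector of coefficients of $g$, and let $\hat\Gamma_T$ be the residual cross-product matrix divided by $n-2$. Let $m_T$ be the residual sum of squares of $g$ on $(1,X_T)$, and put $Y_T=\sqrt{m_T}\,\hat d_T$.

Let $H_T$ be the first rational positive semidefinite matrix, in a fixed enumeration, whose quadratic form lies between those of $(1+\epsilon/3)\hat\Gamma_T$ and $(1+\epsilon/2)\hat\Gamma_T$ on $2s$-sparse vectors. Rational entries serve only to make the procedure measurable.

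For distinct sets $B,B'$ of size at most $s$, put $T=B\cap B'$. Say that $B$ *beats* $B'$ if
$$S_{H_T}(B\setminus T;Y_T)>S_{H_T}(B'\setminus T;Y_T).$$
The tournament returns the set that beats all others. It returns $\emptyset$ if there is no such set or if one class is absent from the sample.

## 4 Statistical Theory

**Theorem 1 (Analysis of penalized least squares).** *Assume (A1) and (A2).*

1. *If $\Lambda<1+\kappa$, there is a sequence of models in $\Theta$ under which, with probability tending to one, no symmetric penalty gives (1) a global minimizer with support $A$.*
2. *If $\Lambda>1+\kappa$, then with probability tending to one uniformly over $\Theta$, criterion (1) with penalty (5) has a unique global minimizer. Its support is $A$ and its signs are those of $\beta$.*

Part 1 holds for all penalties on a single event. The penalty may therefore be chosen after seeing the data and the true parameter. The proof shows that the failure persists if the columns are standardized first, and that one swap of features improves any fit supported on $A$.

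**Theorem 2 (The minimax threshold).** *Assume (A1) and (A2).*

1. *If $\Lambda<1$, then $\inf_\Theta\Pr(\hat A=A)\to0$ for every sequence of selectors $\hat A$.*
2. *If $\Lambda>1$, then the tournament with any $L\in(1,\Lambda)$ satisfies $\inf_\Theta\Pr(\hat A=A)\to1$.*

The tournament does not use $b$, $\varphi$ or $\omega_0$. Whenever either procedure recovers $A$, refitting on the selected set gives the oracle discriminant rule.

The upper bounds need no bound on variances or mean differences. In the examples behind the lower bounds, all marginal variances tend to $1/\varphi$, and $\|\delta\|_\infty\le(q\varphi)^{-1/2}$ for large $n$. Both thresholds are therefore unchanged if we add the boundedness assumptions of Mai, Zou & Yuan with any constants larger than these.

The restriction $\kappa<1$ cannot be dropped. If $\kappa\ge1$, the proof of Theorem 2 shows that no selector is uniformly consistent when $p\to\infty$ and $b\to0$, however large $nb^2$ is. The SCAD theorem of Mai, Zou & Yuan allows every $\kappa$, but it asserts only that the oracle is one of the local solutions. For $\kappa\ge1$ the data need not reveal which one.

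## 5 Discussion

Under (A1), replacing the Lasso or SCAD by another symmetric penalty can lower the worst-case sample size to $(1+\kappa)n^*$ and no further. The remaining factor is recovered by letting the covariance matrix determine how much each candidate is penalized. When $\kappa=0$ the two thresholds agree.

Three questions remain open. We do not know whether either threshold can be attained in polynomial time when $s\to\infty$. We have not treated $s$ growing as a power of $p$, where fluctuations among the true features should enter the constant. Finally, both procedures use $\kappa$, and we have not studied adaptation to it.

## Appendix: proofs

Stochastic orders are uniform over $\Theta$. We use five known facts.

**(F1)** If $X$ takes finitely many values in $\mathbb R^d$, $\psi$ is a 1-Lipschitz map of these values into $\mathbb R^d$, and $\xi$ is an independent standard normal vector, then the mutual informations satisfy $I(X;X+\xi)\ge I(\psi(X);\psi(X)+\xi)$. This is Theorem 1.7 of Aishwarya & Li (2024), after extending $\psi$ by Kirszbraun's theorem.

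**(F2)** If two Gaussian processes on a countable set have the same mean function, the one with smaller increment variances has the smaller expected supremum. This is the Sudakov–Fernique inequality (Adler & Taylor 2007, Theorem 2.2.3).

**(F3)** If a set has standard Gaussian measure at least $1/2$, its $r$-neighborhood has measure at least $1-e^{-r^2/2}$ (Borell 1975).

**(F4)** If $P$ projects onto a uniformly random $j$-dimensional subspace of $\mathbb R^N$, $j<N$, then $\Pr(\|Pv\|^2\ge xj/N)\le\exp\{j(1-x+\log x)/2\}$ for each unit vector $v$ and $x>1$ (Dasgupta & Gupta 2003, Lemma 2.2).

**(F5)** The singular values of an $N\times k$ standard normal matrix, $k\le N$, lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek 2001).

*Proof of Proposition 1.* Let $W'=\Sigma_{A^cA}\Sigma_{AA}^{-1}$. From $\delta=\Sigma\beta$ we get $\delta_{A^c}=W'\delta_A$, so $C_{A^cA}=W'C_{AA}$ and $W=W'$. Within each class, $x_{A^c}-Wx_A$ is independent of $x_A$, and its law is the same in both classes. This proves part 1.

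The Sherman–Morrison formula gives $\delta_B^TC_{BB}^{-1}\delta_B=(1-1/\omega_B)/q$ and $\beta^*=\beta/\omega$. Hence
$$\operatorname{dist}_\Sigma^2(\beta,\mathbb R^B)=\frac{\omega-\omega_B}q=\omega\omega_B\operatorname{dist}_C^2(\beta^*,\mathbb R^B).$$
The smallest eigenvalue of $C_{AA}$ is at least $1/\varphi$, which gives part 2. ∎

The first lemma shows that eligible sets are well separated, although different sets may be certified by different matrices $\Gamma$.

**Lemma 1.** *Assume (A1). For all large $n$, every $H$, and all $\vartheta,\vartheta'\in\mathcal N(H)$ with supports $U,V$,*

$$\rho^2\|\vartheta-\vartheta'\|_H^2\ge2\,|U\triangle V|\log p.\tag{7}$$

*If $U\cap V=\emptyset$, then also $\|\vartheta-\vartheta'\|_H^2\ge\frac12(1-\kappa)\|\vartheta\|_H^2$.*

*Proof.* Let $I=U\cap V$. Write the quotient $\mathbb R^{U\cup V}/\mathbb R^I$ as $E\oplus F$, where $E$ and $F$ are spanned by the coordinates in $U\setminus I$ and $V\setminus I$. Give it the quotient norm induced by $H$. We claim that

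$$|\langle e,v\rangle_H|\le\{\kappa+o(1)\}\|e\|_H\|v\|_H\qquad(e\in E,\ v\in F).\tag{8}$$

We may assume that both spaces are nonzero. Let $\Gamma'$ and $\Gamma''$ certify that $U$ and $V$ are eligible. The approximation inequalities pass to the quotient norms.

Let $P:F\to E$ be the $H$-orthogonal projection, so that its adjoint $P^*$ is the $H$-orthogonal projection $E\to F$. Let $P':F\to E$ be the $\Gamma'$-orthogonal projection and $P'':E\to F$ the $\Gamma''$-orthogonal projection. The image under $P'$ of coordinate vector $j$ is row $j$ of $\Gamma'_{U^cU}(\Gamma'_{UU})^{-1}$, with the entries in $I$ deleted. So $P'$ has $\ell_1$ operator norm at most $\kappa$, and likewise $P''$. Therefore $N=P'P''$ has spectral radius at most $\kappa^2$.

For $v\in F$ and $e=P'v-Pv$,
$$\|e\|_H^2=\langle P'v-v,e\rangle_H-\langle P'v-v,e\rangle_{\Gamma'}\le\epsilon\|P'v-v\|_{\Gamma'}\|e\|_{\Gamma'}\le\epsilon\|v\|_H\|e\|_H.$$
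Thus, in $H$-operator norm, $\|P'-P\|\le\epsilon$. Similarly $\|P''-P^*\|\le\epsilon$. It follows that $\|N-PP^*\|\le3\epsilon$ and $\|N-N^*\|\le6\epsilon$.

We now use an argument of Kahan (1975). In a complex orthonormal Schur basis, $N=D+\Delta$ with $D$ diagonal and $\Delta$ strictly upper triangular. Then $\|D\|\le\kappa^2$, and $\Delta$ is the strictly upper triangular part of $N-N^*$. Repeated halving of the index set writes $\Delta$ as a sum of at most $\lceil\log_2s\rceil$ matrices. Each consists of submatrices of $N-N^*$ with disjoint rows and disjoint columns, so each has norm at most $6\epsilon$. Hence
$$\|P\|^2\le\kappa^2+3\epsilon+6\epsilon\lceil\log_2s\rceil=\kappa^2+o(1),$$
which proves (8). Passing to the quotient does not increase norms, so
$$\|\vartheta-\vartheta'\|_H^2\ge\{1-\kappa-o(1)\}\{\operatorname{dist}_H^2(\vartheta,\mathbb R^I)+\operatorname{dist}_H^2(\vartheta',\mathbb R^I)\}.$$
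Both assertions follow, because the two vectors are $(H,L^{3/4})$-strong and $\rho^2L^{3/4}>1$. ∎

*Proof of Proposition 2.* Let $\vartheta$ have any distribution on a finite subset of $\mathcal N(H)$, and let $U$ be its support. Put $a=\sqrt{2\log p}$, and compare the two observations
$$O=\rho H^{1/2}\vartheta+\xi,\qquad O'=a1_U+\xi.$$
By (7), the map $\rho H^{1/2}\vartheta\mapsto a1_U$ is well defined and 1-Lipschitz. So (F1) gives $I(\vartheta;O)\ge I(U;O')$. Writing $\operatorname{Ent}$ for Shannon entropy, we obtain
$$\operatorname{Ent}(\vartheta\mid O)\le\operatorname{Ent}(\vartheta\mid U)+\operatorname{Ent}(U\mid O').$$

The sum of $\exp(-\|\vartheta\|_H^2/\log p)$ over the lattice in $\mathbb R^U$ is at most $(1+2\sqrt{s\log p})^{|U|}$. Gibbs' inequality then gives
$$\operatorname{Ent}(\vartheta\mid U)\le\frac{E\|\vartheta\|_H^2}{\log p}+E|U|\,\log(1+2\sqrt{s\log p}).$$

For the second term, use Gibbs' inequality with the product distribution that gives the event $j\in U$ odds $p^{-1}\exp(aO'_j-a^2/2)$. A coordinate outside $U$ contributes $E\log(1+p^{-1}e^{a\xi_j-a^2/2})\le1/p$. A coordinate in $U$ contributes $E\log(1+e^{-a\xi_j})\le1+a$. Thus $\operatorname{Ent}(U\mid O')\le1+(1+a)E|U|$.

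Inequality (7) with $\vartheta'=0$ gives $|U|\le\|\vartheta\|_H^2/(2\log p)$. Since $\log s=o(\log p)$, we conclude that

$$\operatorname{Ent}(\vartheta\mid O)\le1+\alpha_nE\|\vartheta\|_H^2\tag{9}$$

for a sequence $\alpha_n\to0$ depending only on $s$ and $p$.

Now let $\mathcal N_K$ be the finite set of points of $\mathcal N(H)$ with norm at most $K$. Maximize
$$\Psi(w)=\operatorname{Ent}(\vartheta\mid O)-\alpha_nE\|\vartheta\|_H^2$$
over priors $w$ on $\mathcal N_K$. We have $\operatorname{Ent}(\vartheta\mid O)=\operatorname{Ent}(w)-I(\vartheta;O)$. The information is Lipschitz in $w$, because all pairwise Kullback–Leibler divergences are finite, while $\operatorname{Ent}(w)$ has infinite inward slope at the boundary. So a maximizer has all weights positive.

Let $\phi_\theta$ be the density of $O$ given $\vartheta=\theta$. The extension of $\Psi$ that is homogeneous of degree one has partial derivatives
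$$\frac{\partial\Psi}{\partial w_\theta}=E_\theta\log\frac{\sum_\vartheta w_\vartheta\phi_\vartheta(O)}{w_\theta\phi_\theta(O)}-\alpha_n\|\theta\|_H^2.$$
At the maximizer these derivatives are all equal. Their $w$-average is $\Psi(w)$, which is at most one by (9). Bound the sum below by its largest term and divide by $\rho$. This gives (6) on $\mathcal N_K$, with $f_K(\vartheta)=\rho^{-1}\log(w_0/w_\vartheta)$.

Apply this inequality to the pairs $(0,\vartheta)$ and $(\vartheta,0)$. It shows that $|f_K(\vartheta)|$ is bounded in $K$ for each $\vartheta$. Let $f_H$ be a pointwise limit along a subsequence $K\to\infty$. The maxima are nonnegative, since $\vartheta=\theta$ is allowed, so Fatou's lemma gives (6). ∎

For Theorem 1 we need to control the Lasso fit on $A$. Let $t_A=\operatorname{sign}(\beta^*_A)$, $\hat C=\tilde X^T\tilde X/n$ and $\hat\delta=\tilde X^Ty/n=\hat\mu_2-\hat\mu_1$. Define
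$$\hat\beta_A=\hat C_{AA}^{-1}(\hat\delta_A-\lambda t_A),\qquad r=y-\tilde X_A\hat\beta_A.$$
Then $\tilde X_A^Tr/n=\lambda t_A$.

**Lemma 2.** *Under (A1) and (A2), the smallest eigenvalue of $\hat C_{AA}$ is at least $\{1-o_P(1)\}/\varphi$, and*
$$\frac{\|r\|^2}n+2\lambda\|\hat\beta_A\|_1\le\frac1{q\omega_0}+o_P(1),\qquad\min_{a\in A}t_a\hat\beta_a\ge\frac{\{1-o_P(1)\}\,b}{1+\kappa}.$$

*Proof.* Let $k=|A|$ and $\nu^2=\|\beta^*\|_C^2=(1-1/\omega)/q$, so that $kb^2/\varphi\le\nu^2\le1/q$. Choose $B$ with $B^TC_{AA}B=I$ and first column $\beta_A^*/\nu$. Since $BB^T=C_{AA}^{-1}$, the rows of $B$ have length at most $\sqrt\varphi$.

We have $B^T\delta_A=\nu e_1$ and $B^T\Sigma_{AA}B=I-q\nu^2e_1e_1^T$, where $e_1$ is the first coordinate vector. Thus $\tilde X_AB=(\tilde x^\circ,\tilde Z)$, where $\tilde Z$ is a centered $n\times(k-1)$ standard normal matrix independent of $(y,\tilde x^\circ)$. By (F5) and elementary moment bounds,
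$$\|B^T\hat C_{AA}B-I\|+\|B^T\hat\delta_A-\nu e_1\|=O_P(\sqrt{k/n}).$$
This gives the eigenvalue bound.

Put $\ell=\lambda B^Tt_A$. Then $\|\ell\|\le b\sqrt{k/\varphi}$, which is at most $\nu$ and tends to zero. Moreover,
$$B^{-1}\hat\beta_A=\nu e_1-\ell+\zeta,\qquad\|\zeta\|=O_P(\sqrt{k/n}).$$
Hence $\|r\|^2/n=1/q-\nu^2+o_P(1)=1/(q\omega)+o_P(1)$. Also $\lambda\|\hat\beta_A\|_1=O_P(\lambda\sqrt k)=o_P(1)$.

It remains to bound the last term of $\hat\beta_A=\beta_A^*-\lambda C_{AA}^{-1}t_A+B\zeta$ coordinatewise. Write $\zeta=(\zeta_1,\zeta')$ and $\ell=(\ell_1,\ell')$. The contribution of $\zeta_1$ is $(\zeta_1/\nu)\beta_A^*=o_P(1)\beta_A^*$. Let $\hat a=O_P(1)$ be the first coordinate of $B^{-1}\hat\beta_A$. The normal equations give
$$\zeta'=(\tilde Z^T\tilde Z)^{-1}\tilde Z^Ty-\hat a\,(\tilde Z^T\tilde Z)^{-1}\tilde Z^T\tilde x^\circ+\{I-(\tilde Z^T\tilde Z/n)^{-1}\}\ell'.$$
Apart from the scalar $\hat a$, the first two vectors have rotation-invariant laws. The third is $o_P(1)\ell'$ plus a vector whose law is rotation invariant in the orthogonal complement of $\ell'$.

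Each of these three invariant vectors has length $O_P(\sqrt{k/n})$ and lies in a space of dimension at least $k-2$. By concentration on the sphere, its largest inner product with a row of $B$ is $O_P(\sqrt{\log(2k)/n})=o_P(b)$. For bounded $k$, Cauchy–Schwarz gives the same bound. Finally, entry $a$ of
$$B(0,\ell')=\lambda C_{AA}^{-1}t_A-(\ell_1/\nu)\beta^*_A$$
has modulus at most $2|\beta_a^*|$. So, uniformly in $a$,
$$t_a\hat\beta_a\ge\{1-o_P(1)\}|\beta_a^*|-\lambda\varphi,$$
and the last assertion follows from (5). ∎

*Proof of Theorem 1.* Part (1). Use Example 2, with $\eta$ so small that $(1+\eta)^2\Lambda<(1-\eta)^2(1+\kappa)$. Symbols now denote sample vectors, and tildes denote centering. Let $E$ be the plane spanned by $y$ and $\tilde x_1$. It is independent of $z_2,\dots,z_p$. With probability tending to one, three statements hold.

(i) $\|\tilde x_j\|<\|\tilde x_2\|$ for all $j\ge3$. Indeed, Gaussian and chi-squared tail bounds give $\|\tilde x_j\|^2/\|\tilde x_2\|^2=\chi^2\{1+O_P(\sqrt{\log p/n})\}$ uniformly in $j$.

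(ii) For all unit $v\in E$,
$$|\tilde x_2^Tv|\le\sigma\{h\|c\|+O_P(1)\}=\{1+o_P(1)\}\,\sigma(1+\eta)\sqrt{\frac{2\Lambda\log p}{1-\kappa}},$$
by (4).

(iii) For all unit $v\in E$, $\ \max_{j\ge3}z_j^Tv\ge(1-\eta)\sqrt{2\log p}$. The bound with $\eta/2$ holds on any fixed finite net of the circle. It extends to the circle because all projections of the $z_j$ onto $E$ have length at most $2\sqrt{\log p}$.

Take a unit $v\in E$, with its sign chosen so that $\tilde x_2^Tv\ge0$. Then
$$\max_{j\ge3}\tilde x_j^Tv-\tilde x_2^Tv\ge\sigma\sqrt{2(1-\kappa)\log p}\,\big\{(1-\eta)\sqrt{1+\kappa}-(1+\eta)\sqrt\Lambda-o_P(1)\big\}>0.$$

Now let $\gamma$ have support $\{1,2\}$, and put $v=y-\gamma_1\tilde x_1$, a nonzero vector in $E$. Some $j\ge3$ has $|\tilde x_j^Tv|>|\tilde x_2^Tv|$ and $\|\tilde x_j\|<\|\tilde x_2\|$. Move $|\gamma_2|$ to coordinate $j$ and give it the sign of $\tilde x_j^Tv$. The residual sum of squares strictly decreases, and every symmetric penalty is unchanged. The same argument applies to standardized columns.

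Part (2). Let $F$ denote criterion (1) with penalty (5). Put $\hat\beta=(\hat\beta_A,0)$ and $\hat L=\|r\|^2/n+2\lambda\|\hat\beta_A\|_1$. Fix $\eta>0$ with $(1+\eta)^4\tau_0<\tau$ for large $n$, and put $u=2\log p/n$.

For $S\subseteq A^c$, let $P_S$ project onto the span of the columns of $\tilde X_{A^c}-\tilde X_AW^T$ indexed by $S$. By Proposition 1, given $(y,X_A)$ this is a uniformly random subspace of the centered vectors. With probability tending to one, for all $S$ and all $v\in\operatorname{span}(y,\tilde X_A)$,

$$\|P_Sr\|^2\le(1+\eta)u|S|\,\|r\|^2,\qquad\|P_Sv\|^2\le(1+\eta)u\max(|S|,s)\,\|v\|^2.\tag{10}$$

To see this, apply (F4) with $x=(2+\eta)\log p$. The union bound over sets of size $j$ is $(\sqrt{ex}\,p^{-\eta/2})^j$, and its sum over $j\ge1$ tends to zero. For the second inequality with $j\ge s$, use also a net of small fixed mesh on the unit sphere of the span. This costs a factor $e^{O(s)}=e^{O(j)}$. For $j<s$, enlarge $S$. For $j\ge n-1$ both inequalities are trivial.

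Work on the event where (10) and the conclusions of Lemma 2 hold. Given $\gamma\in\mathbb R^p$, let
$$S=\operatorname{supp}(\gamma)\setminus A,\qquad j=|S|,\qquad i=|A\setminus\operatorname{supp}(\gamma)|.$$
Put $w=W^T\gamma_{A^c}$, $\gamma'=\gamma_A+w$ and $v=y-\tilde X_A\gamma'$. Then
$$\|y-\tilde X\gamma\|^2\ge\|v\|^2-\|P_Sv\|^2.$$
Since $\tilde X_A^Tr/n=\lambda t_A$ and $\operatorname{sign}(\hat\beta_A)=t_A$, we have $\|v\|^2/n+2\lambda\|\gamma\|_1=\hat L+Q$, where
$$Q=n^{-1}\|\tilde X_A(\gamma'-\hat\beta_A)\|^2+2\lambda(\|\gamma\|_1-t_A^T\gamma').$$

Let $b'=(1-\kappa)b/(1+\kappa)$. From $\|w\|_1\le\kappa\|\gamma_{A^c}\|_1$, the second term of $Q$ is at least $2\lambda(1-\kappa)\|\gamma_{A^c}\|_1\ge2b'\|w\|_1/\varphi$. Hence
$$Q\ge\frac{1-o(1)}\varphi\big\{\|\gamma'-\hat\beta_A\|^2+2b'\|w\|_1\big\}.$$
If $a\in A$ and $\gamma_a=0$, then $\gamma'_a=w_a$. Using $t^2\ge2b'|t|-b'^2$ and Lemma 2,
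$$(w_a-\hat\beta_a)^2+2b'|w_a|\ge2b'|\hat\beta_a|-b'^2\ge\{1-o(1)\}\,bb'.$$
As $bb'=\varphi\tau_1$, we obtain $Q\ge\{1-o(1)\}\tau_1i$.

Let $j_n=\sqrt{s/u}$, so that $s=o(j_n)$ and $uj_n\to0$. Suppose first that $j\le j_n$. Splitting $v=r-\tilde X_A(\gamma'-\hat\beta_A)$ and using (10),
$$\frac{\|P_Sv\|^2}n\le(1+\eta)\frac{\|P_Sr\|^2}n+(1+\eta^{-1})(1+\eta)uj_nQ\le(1+\eta)^3\tau_0j+o(1)Q.$$
Therefore
$$F(\gamma)-F(\hat\beta)\ge[\{1-o(1)\}\tau_1-\tau]\,i+\{\tau-(1+\eta)^3\tau_0\}\,j,$$
which is positive unless $i=j=0$. If $i=j=0$, the difference equals $Q$, which is positive unless $\gamma=\hat\beta$.

Suppose next that $j>j_n$, and put $\varrho=\min\{1,(1+\eta)uj\}$. By (10), $F(\gamma)\ge(1-\varrho)\hat L+\tau j$. Since $F(\hat\beta)\le\hat L+\tau s$,
$$F(\gamma)-F(\hat\beta)\ge\tau(j-s)-(1+\eta)^2\tau_0j>0.$$
Thus $\hat\beta$ is the unique global minimizer. ∎

The last lemma handles all matches of the tournament that have a given intersection.

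**Lemma 3.** *Assume (A1), and let $n$ be large. Suppose that $H$ approximates $\Gamma$, and that $\theta$ is $(\Gamma,L)$-strong with support $U$, $|U|\le s$. If $U\ne\emptyset$, suppose that $\|\Gamma_{U^cU}\Gamma_{UU}^{-1}\|_\infty\le\kappa$. Let $Y\sim N(\Gamma\theta,\Gamma)$, $k=\max(|U|,1)$ and $c_0=(1-\rho)^2/16$. Then, with probability at least $1-p^{-c_0k}$,*
$$S_H(U;Y)>S_H(V;Y)\qquad\text{for all }V\ne U\text{ with }V\cap U=\emptyset.$$

*Proof.* Round $\theta$ to the nearest lattice point $\theta^\circ$ in $\mathbb R^U$, taking $\theta^\circ=0$ if $U=\emptyset$. Then $\|\theta-\theta^\circ\|_H\le1$. Since $L^{3/4}<L$ and $p\to\infty$, the point $\theta^\circ$ has support $U$ and belongs to $\mathcal N(H)$.

Write $Y=\Gamma\theta+\Gamma^{1/2}\xi$ and $v=\vartheta-\theta^\circ$, and set
$$M(\xi)=\sup_{\vartheta\in\mathcal N(H)}\Big\{\xi^T\Gamma^{1/2}v-\frac\rho2\|v\|_H^2-f_H(\vartheta)+f_H(\theta^\circ)\Big\}\ge0.$$
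Differences of points of $\mathcal N(H)$ are $2s$-sparse, so their $\Gamma$-norms are at most their $H$-norms. By (F2) and (6), $EM\le M_0/2$, where $M_0=2(1+\alpha_n\|\theta^\circ\|_H^2)/\rho$. Markov's inequality gives $\Pr(M\le M_0)\ge1/2$.

Put $r_0=\frac14(1-\rho)\sqrt{2k\log p}$. By (F3), with probability at least $1-p^{-c_0k}$ the vector $\xi$ lies within $r_0$ of $\{M\le M_0\}$. On this event, for every $\vartheta$,
$$\xi^T\Gamma^{1/2}v-f_H(\vartheta)+f_H(\theta^\circ)\le\frac\rho2\|v\|_H^2+M_0+r_0\|v\|_H.$$
The vectors $v$, $\theta$ and $\theta^\circ$ are supported in a common set of size at most $2s$. Hence
$$|v^T\Gamma\theta-v^TH\theta^\circ|\le\|v\|_H(\epsilon\|\theta^\circ\|_H+2).$$
So the objective defining $S_H$, evaluated at $\vartheta$ minus its value at $\theta^\circ$, is at most

$$-\frac{1-\rho}2\|v\|_H^2+M_0+\|v\|_H\big(r_0+\epsilon\|\theta^\circ\|_H+2\big).\tag{11}$$

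Let $\vartheta$ have support $V\ne U$ disjoint from $U$. Lemma 1 gives $\|v\|_H^2\ge2k\log p$ and $\|\theta^\circ\|_H^2\le2\|v\|_H^2/(1-\kappa)$. Thus (11) is at most $-\{(1-\rho)/4-o(1)\}\|v\|_H^2$, uniformly in $\vartheta$. This is below $-1$ for large $n$. ∎

*Proof of Theorem 2.* Part (1). Use Example 1 with $(1+\eta)^2\Lambda<1$, and let $a$ be uniform on $\{2,\dots,p\}$. The law of $(G,x_1)$ does not depend on $a$. Given these variables, the remaining features have law $N(\sigma hcRe_a,\sigma^2R)$. Up to terms free of $a$, the log-likelihood is $(h/\sigma)\sum_ic_ix_{ia}$. The selector with the largest average success probability therefore maximizes $\sum_ic_ix_{ij}$ over $j$.

Given $c=(c_1,\dots,c_n)$, this selector succeeds with probability

$$\Pr\Big(Z_a+h\|c\|\sqrt{1-\kappa}>\max_{j\ge2,\,j\ne a}Z_j\Big),\tag{12}$$

where the $Z_j$ are independent standard normal variables. By (4), the shift is $\{1+o_P(1)\}(1+\eta)\sqrt{2\Lambda\log p}$. The maximum is $\{1+o_P(1)\}\sqrt{2\log p}$. So the average success probability tends to zero.

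For the remark on $\kappa\ge1$ in Section 4, use Example 1 with correlation $1-1/n$ in place of $\kappa$. It satisfies (2) and $\omega\ge\omega_0$ for large $n$ whenever $b\to0$, and the shift in (12) tends to zero.

Part (2). Fix $T\subseteq A$, and put
$$U=A\setminus T,\qquad\Gamma=\Sigma_{T^cT^c}-\Sigma_{T^cT}\Sigma_{TT}^{-1}\Sigma_{TT^c}.$$
Given $(G,x_T)$, the vector $x_{T^c}$ follows a Gaussian linear model with error covariance $\Gamma$. The coefficient of the class indicator is $\delta_{T^c}-\Sigma_{T^cT}\Sigma_{TT}^{-1}\delta_T=\Gamma\beta_{T^c}$. Least squares coefficients are independent of residuals. Hence, given $(g,X_T,\hat\Gamma_T)$,
$$Y_T\sim N(\Gamma\theta,\Gamma),\qquad\theta=\sqrt{m_T}\,\beta_{T^c}.$$

We check the hypotheses of Lemma 3 simultaneously for all $T\subseteq A$.

First, $\Gamma_{U^cU}\Gamma_{UU}^{-1}$ consists of the columns of $W$ indexed by $U$, so its norm is at most $\kappa$.

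Second, let $\hat\Sigma$ be the pooled within-class covariance. By (F5) and a union bound, with probability tending to one, $v^T\hat\Sigma v=\{1+o(\epsilon)\}v^T\Sigma v$ for all $3s$-sparse $v$. The matrices $\hat\Gamma_T$ and $\Gamma$ are corresponding Schur complements of $\hat\Sigma$ and $\Sigma$. They therefore obey the same relation on $2s$-sparse vectors, and $H_T$ approximates $\Gamma$.

Third, with $m=n_1n_2/n$, the Sherman–Morrison formula gives
$$m_T=\frac m{1+\frac m{n-2}\hat\delta_T^T\hat\Sigma_{TT}^{-1}\hat\delta_T}.$$
Here $m/n\to q$ in probability. Moreover, $(\hat\delta_T-\delta_T)^T\Sigma_{TT}^{-1}(\hat\delta_T-\delta_T)$ is at most its value for $T=A$, which is $O_P(s/n)$. Hence $m_T\omega_T\ge\{1-o_P(1)\}nq$ uniformly in $T$. For $I\subseteq U$, Proposition 1 and $\omega_{T\cup I}\ge\omega_T$ now give
$$\operatorname{dist}^2_\Gamma(\theta,\mathbb R^I)=m_T\operatorname{dist}_\Sigma^2(\beta,\mathbb R^{T\cup I})\ge\{1-o_P(1)\}\frac{nq\omega_0b^2}{\varphi}|U\setminus I|.$$
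By (3) and $L<\Lambda$, the vector $\theta$ is $(\Gamma,L)$-strong with probability tending to one.

For each $T$, these hypotheses are determined by $(g,X_T,\hat\Gamma_T)$, so Lemma 3 applies conditionally. At most $s^k$ sets $T\subseteq A$ have $|A\setminus T|=k$. The probability that the conclusion of Lemma 3 fails for some $T\subseteq A$ is therefore at most
$$o(1)+p^{-c_0}+\sum_{k\ge1}(sp^{-c_0})^k=o(1).$$
Outside this event, take any $B\ne A$ with $|B|\le s$ and put $T=A\cap B$. The sets $A\setminus T$ and $B\setminus T$ are disjoint and distinct, so $A$ beats $B$. The tournament returns $A$. ∎
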